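\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Which firing rate functions allow stable illusions in the Ring Model of orientation selectivity}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The Ring Model describes how a hypercolumn of the visual cortex turns a broadly tuned input into a tuning curve. Veltz and Faugeras predicted that it can sustain an illusion: a stable response at 90 degrees from the stimulus. The mirror-symmetric state that they proposed is linearly unstable. We show that stable illusions nevertheless exist, and we determine which neurons can produce them. We assume that the connectivity and the input are even and decrease with angular distance, and that the firing rate function $S$ is nondecreasing, piecewise $C^1$ and rapidly decaying at $-\infty$. For connectivities whose nonconstant Fourier modes are nonnegative we prove a dichotomy. If $S'$ is convex, every stable stationary state has a single symmetric peak at the stimulus, whatever the contrast. For every other $S$, a suitable connectivity and input give a Lyapunov stable state whose decoded orientation is arbitrarily close to 90 degrees. Thus logistic, threshold-linear and softplus neurons allow illusions, and a power law with exponent $p\ge1$ allows them exactly when $p<2$. Without the condition on the Fourier modes, every $S$ allows illusions, with almost all the activity near any prescribed orientation between 60 and 90 degrees.

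\section*{Author Summary}

In the Ring Model, neurons cooperate more when their preferred orientations are closer, and the input drives most strongly the neurons that prefer the stimulus. One expects such a circuit always to settle on the correct orientation. We prove that, for a standard class of connectivities, this is guaranteed exactly when the slope of the firing rate function is convex. For any other neuron we build a circuit of this class that can remain forever in a state that reports a nearly orthogonal orientation. These states break the mirror symmetry of the circuit, so a search among symmetric tuning curves cannot find them.

\section*{Introduction}

The Ring Model \cite{BY,HS} explains orientation selectivity by recurrent interactions inside a hypercolumn. Let $x\in\T=\R/2\pi\mathbb Z$ be twice the preferred orientation, measured from that of the stimulus, so that $x=\pi$ means 90 degrees. We write $|x|$ for the distance to $0$. In voltage form the model is
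\begin{equation}\label{eq:ring}
\dot V=-V+J*S(V)+I,\qquad J*A(x)=\int_\T J(x-y)A(y)\,dy ,
\end{equation}
where $J$ is the connectivity, $I$ the input and $A=S(V)$ the activity. The gain and the threshold are absorbed in $J$ and $I$. The hypercolumn reports half the argument of the population vector
\[
z(A)=\int_\T A(x)e^{ix}\,dx .
\]
We call a stationary solution \emph{stable} if it is Lyapunov stable in $C(\T)$.

A \emph{firing rate function} is a continuous nondecreasing $S:\R\to[0,\infty)$, not identically zero, which is $C^1$ except for finitely many corners. We require that $S'$ be bounded on $(-\infty,0]$ and that $S(v)=O(|v|^{-k})$ for every $k$ as $v\to-\infty$. Examples are the logistic function, the softplus $\log(1+e^v)$, the exponential, and the powers $v_+^p$ with $p\geq1$.

A bounded function on $\T$ is \emph{centered} if it is a nonincreasing function of $|x|$. It is \emph{strictly centered} if moreover it is $C^1$ with negative derivative on $(0,\pi)$. By a \emph{Ring Model} we mean \eqref{eq:ring} with $J$ and $I$ strictly centered. The connectivity, or the model, is of \emph{positive type} if $\int J(x)\cos kx\,dx\ge0$ for all $k\ge1$. The mean of $J$ is unrestricted. This class contains the classical kernel $J_0+J_1\cos x$ with $J_1>0$, as well as von Mises or periodized Gaussian excitation with uniform inhibition.

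Veltz and Faugeras \cite{VF}, continuing \cite{VF0}, found a tuning curve peaked at 90 degrees from the stimulus and proposed it as a stable neural illusion. They suggested that it requires a saturating $S$. We will see that this curve is unstable. The question behind their work remains: can a hypercolumn hold a wrong orientation, and which property of its neurons decides this?

There is good reason to expect that it cannot. Equation \eqref{eq:ring} has a Lyapunov function, and the rearrangement inequality on the circle \cite{BT} shows that replacing an activity by its centered rearrangement never increases that function. This argument, however, concerns only global minimizers. We show that local minimizers can be almost orthogonal to the stimulus. In models of positive type this is possible exactly when $S'$ is not convex (Theorem \ref{th:main}). Among all Ring Models it is possible for every firing rate function (Theorem \ref{th:all}).

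\section*{Materials and Methods}

\subsection*{The energy and its traps}

Let $\Sigma(v)=\int_{-\infty}^vS$ and $G(u)=\sup_v\,(uv-\Sigma(v))$. The function $G$ is convex, lower semicontinuous and superlinear, and Young's inequality reads
\begin{equation}\label{eq:young}
G(u)\ge uv-\Sigma(v),\quad\text{with equality if and only if }u=S(v).
\end{equation}
For bounded even $J,I$ and nonnegative $A\in L^1(\T)$ we use the classical energy \cite{Ho}
\[
E(A)=\int G(A)-\tfrac12\ip{A}{J*A}-\ip IA .
\]
Along solutions of \eqref{eq:ring} we have $\frac{d}{dt}E(S(V))=-\int S'(V)\dot V^2\le0$.

A \emph{box} is a set $\B$ of nonnegative $L^1$ functions defined by finitely many inequalities $\ip{\phi_j}A\le c_j$ with $\phi_j\in L^\infty$, one of which bounds the mass $\int A$. In a box, a bound on $E$ gives uniform integrability, hence weak compactness. The last two terms of $E$ are continuous along weakly convergent sequences, so $E$ attains its minimum on $\B$. We call $\B$ a \emph{trap} if this minimum is finite and every minimizer satisfies all the inequalities $\ip{\phi_j}A\le c_j$ strictly.

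The following principle is used in the same way by Kohn and Sternberg \cite{KS}. In it, energies may be multiplied by positive factors and shifted by constants.

\begin{lemma}\label{le:persist}
Let $\B$ be a trap for $E$, with a minimizer $A_*$, and let $E_n$ be energies with $\limsup E_n(A_*)\le E(A_*)$. Suppose that, along any subsequence, every sequence $A_n\in\B$ with $E_n(A_n)$ bounded above has a further subsequence converging weakly to some $A$ with $E(A)\le\liminf E_n(A_n)$. Then $\B$ is a trap for $E_n$ when $n$ is large.
\end{lemma}

\begin{proof}
Otherwise infinitely many $E_n$ have a minimizer on one fixed face of $\B$. A weak limit of these is a minimizer of $E$ on that face.
\end{proof}

Two cases will be used repeatedly.
\begin{itemize}
\item[(P1)] It suffices to construct a trap at fixed mass $\int A=M_0$. Indeed, we may relax this condition to $|\int A-M_0|\le\frac12$ and add $\frac n2(\int A-M_0)^2$ to $E$. This replaces $J$ by $J-n$ and $I$ by $I+nM_0$, which preserves centering and positive type.
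\item[(P2)] A trap persists if $J_n\to J$ and $I_n\to I$ boundedly and almost everywhere, because $E_n-E\to0$ uniformly on uniformly integrable sets.
\end{itemize}

The next lemma turns a trap into a stable state. It holds for any locally Lipschitz nondecreasing $S\ge0$, with $\Sigma$ any primitive. It is proved in \textit{Supporting information}, as are Lemmas \ref{le:wall} and \ref{le:arcs}.

\begin{lemma}\label{le:stable}
Let $J,I$ be centered and let $\B$ be a trap. There are strictly centered trigonometric polynomials $\tilde J,\tilde I$ for which \eqref{eq:ring} has a stable stationary solution with $S(V)\in\B$. If $J$ is of positive type, so is $\tilde J$. One can take $\tilde J$ arbitrarily close to $J$ in $L^1$ and, if $I$ is continuous, $\tilde I$ arbitrarily close to $I$ uniformly.
\end{lemma}

We sometimes work on a circle of length $2\pi L$. A pair $J_L,I_L$ on that circle corresponds to $J(x)=LJ_L(Lx)$ and $I(x)=I_L(Lx)$ on $\T$.

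\subsection*{A bump pressed against a wall}

Let $H:(0,\infty)\to\R$ be the inverse of $\Sigma$. It is increasing and concave, with $H'=1/S(H)$. The decay of $S$, the concavity of $H$, and the identity $S^2=2\int SS'$ give, as $p\to0$ and for every $\eta>0$,
\begin{equation}\label{eq:H}
|H(p)|+pH'(p)=O(p^{-\eta}),\qquad H'(p)\ge c\,p^{-1/2}.
\end{equation}
In estimates, $c$ denotes a positive constant. For $\lambda>0$, $\phi\ge0$ and compactly supported $A\ge0$ on $[0,\infty)$, put
\begin{align*}
F_{\lambda,\phi}(A)&=\int G(A)+\frac\lambda2\iint|x-y|A(x)A(y)\,dx\,dy+\phi\int xA(x)\,dx,\\
e(M,\phi)&=\int_0^MH\big((\lambda s+\phi)(M-s)\big)\,ds .
\end{align*}
The functional $F_{\lambda,\phi}$ describes a self-attracting bump pulled toward the origin by a force $\phi$.

\begin{lemma}\label{le:wall}
If $A$ has mass $M>0$, then $F_{\lambda,\phi}(A)\ge e(M,\phi)$. Given $\tau>0$, let
\[
\sigma=\frac{\lambda M}2+\phi,\qquad \ell=\frac2\sigma\Big(H\big(\tfrac12\sigma M+\tau\big)-\frac1\tau\int_0^\tau H\Big).
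\]
Then some $A$ of mass $M$ supported in $[0,\ell]$ satisfies $F_{\lambda,\phi}(A)\le e(M,\phi)+\tau\ell$.
\end{lemma}

We write $e_0(M)=e(M,0)$. Note that
\begin{equation}\label{eq:g}
e_0(M)=Mg(\lambda M^2),\qquad g(p)=\int_0^1H(ps(1-s))\,ds,
\end{equation}
and that $g$ is increasing, concave and $C^1$.

\section*{Results}

\begin{theorem}\label{th:main}
Let $S$ be a firing rate function.
\begin{enumerate}
\item[(a)] If $S$ is $C^1$ and $S'$ is convex, then in every Ring Model of positive type, every stable stationary solution is strictly centered.
\item[(b)] Otherwise, for every $\delta>0$, some Ring Model of positive type has a stable stationary solution whose population vector is nonzero and has argument within $\delta$ of $\pi$. The functions $J$ and $I$ can be taken to be trigonometric polynomials.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:all}
Let $S$ be a firing rate function, $\alpha\in[2\pi/3,\pi]$ and $\delta>0$. Some Ring Model, not necessarily of positive type, has a stable stationary solution such that
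\[
\int_{|x-\alpha|<\delta}S(V)>(1-\delta)\int_\T S(V).
\]
Again $J$ and $I$ can be taken to be trigonometric polynomials.
\end{theorem}

We first treat symmetric states and Theorem \ref{th:main}(a). We then prove Theorem \ref{th:all}, and finally Theorem \ref{th:main}(b) in three cases.

\subsection*{Symmetric illusions are unstable}

Let $S$ be $C^1$, let $V$ be stationary, and put $A=S(V)$ and $m=S'(V)$. The operator $u\mapsto J*(mu)$ has the same nonzero eigenvalues as the compact self-adjoint operator $u\mapsto\sqrt m\,J*(\sqrt m\,u)$. Hence the linearization of \eqref{eq:ring} has no positive eigenvalue if and only if
\begin{equation}\label{eq:stab}
\ip{mu}{J*(mu)}\le\int mu^2\qquad\text{for all }u\in L^2(\T).
\end{equation}
If $J$ is strictly centered and $f$ is odd, then for $0<x<\pi$
\begin{equation}\label{eq:K}
J*f(x)=\int_0^\pi K(x,y)f(y)\,dy,\qquad K(x,y)=J(x-y)-J(x+y)>0 .
\end{equation}

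\begin{proposition}\label{pr:sym}
Let $S$ be $C^1$ and let $J,I$ be even and $C^1$. Every stationary solution satisfies $\int AI'=0$. If it satisfies \eqref{eq:stab}, then $\int A'I'\ge0$. If in addition $J,I$ are strictly centered and $V$ is even, then $V$ is strictly centered.
\end{proposition}

\begin{proof}
Both $\int S(V)V'$ and $\ip A{J'*A}$ vanish, which gives the first assertion. We have $V'=J*(mV')+I'$, so \eqref{eq:stab} with $u=V'$ gives the second.

For the third, let $u$ be the odd function equal to $(V')_+$ on $(0,\pi)$. By \eqref{eq:K}, $V'\le J*(mu)+I'$ on $(0,\pi)$. Multiplying by $mu$, integrating and using \eqref{eq:stab}, we get $\int_0^\pi muI'\ge0$. Thus $mu=0$, and $V'\le I'<0$ on $(0,\pi)$.
\end{proof}

For a strictly centered input, a nonconstant activity that increases with $|x|$ has $\int A'I'<0$. The symmetric 90 degree tuning curve of \cite{VF} is therefore linearly unstable, for any number of modes in $J$. For one mode this can also be read from the phase equation in \cite{VF}, and it agrees with the rotation of the bump toward the stimulus described in \cite{BY,HS}.

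\subsection*{No illusion when $S'$ is convex}

We prove Theorem \ref{th:main}(a). We borrow from Pacella and Weth \cite{PW} the comparison between a secant slope and a symmetrized derivative.

Let $V$ be stable. Since $S'$ is locally Lipschitz, a positive eigenvalue would imply instability \cite[Section 5.1]{He}, so \eqref{eq:stab} holds. By Proposition \ref{pr:sym} it suffices to show that $w(x)=V(x)-V(-x)$ vanishes. Suppose that it does not, and put
\[
\bar m(x)=\int_0^1S'\big(V(-x)+sw(x)\big)\,ds .
\]
This function is even, $\bar mw=A(x)-A(-x)$, and $w=J*(\bar mw)$. Convexity of $S'$ gives $2\bar m(x)\le m(x)+m(-x)$, so
\begin{equation}\label{eq:mbar}
\int\bar mu^2\le\int mu^2\qquad\text{for odd }u.
\end{equation}

The function $\bar mw$ is not zero and $\int_0^\pi\bar mwI'=\int AI'=0$. It therefore changes sign on $(0,\pi)$. So $\sqrt{\bar m}\,w$ is a sign-changing eigenfunction of $\sqrt{\bar m}K\sqrt{\bar m}$ with eigenvalue $1$. Since $K>0$, its absolute value has a larger Rayleigh quotient. Hence there are $\lambda>1$ and an odd function $u_1$ with
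\[
J*(\bar mu_1)=\lambda u_1,\qquad\int\bar mu_1^2>0,\qquad\int\bar mu_1w=0 .
\]
The function $S'$ is convex, nonnegative and integrable at $-\infty$. It is thus nondecreasing, and strictly increasing where it is positive. It follows that
\[
\int mw=\int_0^\pi\big(m(x)-m(-x)\big)w(x)\,dx>0 .
\]
We can therefore choose $s$ such that $u=u_1-sw$ has $\int mu=0$. The odd function $\eta=\bar m(u_1/\lambda-sw)$ satisfies $J*\eta=u$, and by \eqref{eq:mbar}
\[
0<\ip\eta{J*\eta}=\int\bar m\big(u_1^2/\lambda+s^2w^2\big)<\int\bar mu^2\le\int mu^2 .
\]
Because $J$ is of positive type, its quadratic form is nonnegative on functions of mean zero, such as $mu$ and $\eta$. The Cauchy--Schwarz inequality and \eqref{eq:stab} give
\[
\Big(\int mu^2\Big)^2=\ip{mu}{J*\eta}^2\le\ip{mu}{J*(mu)}\,\ip\eta{J*\eta}<\Big(\int mu^2\Big)^2,
\]
a contradiction.\qed

\subsection*{Illusions for every firing rate function}

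We prove Theorem \ref{th:all}. The state consists of a main bump and a faint satellite, on opposite sides of $x=\pi$. The satellite pulls the main bump against a step of the input. It also inhibits its own mirror image and the neurons that prefer the stimulus.

\paragraph{The model.}
We may assume $2\pi/3<\alpha<\pi$. We work on the circle of length $2\pi L$, with $L\to\infty$, in the coordinate $y=\pi L-x$. Put
\[
a=\pi L/3,\qquad b=(\pi-\alpha)L,\qquad r=\rho L,\qquad d=a+b,\qquad R=d+2r,
\]
where $\rho\in(0,\delta)$ is fixed so small that $r<2b$ and $R<2a$. The circle has length $6a$. Let $J=-k$, where $k$ is the following function of the distance $s$, and define the input by
\[
k(s)=\min(s,r)+\tfrac12(s-r)_++L^6\one_{s>R},\qquad
I=\begin{cases}-L^6,&|y|<b,\\0,&b\le|y|<a,\\I_*,&|y|\ge a.\end{cases}
\]
We use Lemma \ref{le:wall} with $\lambda=1$. A concave function is twice differentiable almost everywhere, so by \eqref{eq:g} we can fix $M_0\in[1,2]$ with $e_0(M_0+s)=e_0(M_0)+e_1s+O(s^2)$. Set
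\[
\mu_0=L^{-4},\qquad I_*=k(d)M_0-\tfrac12e_1+\tfrac12H(M_0\mu_0/2)=k(d)M_0+o(L).
\]
Then $J$ and $I$ are centered for large $L$.

Let $Z=[b,b+r]$ and $Y=[-a-r,-a]$, and let $O$ be the rest of the circle. Write $M,\mu,\nu$ for the masses of $A$ on $Z,Y,O$, and $X=\int_Z(y-b)A$. We claim that, at fixed mass $M_0$, the box
\begin{equation}\label{eq:box1}
\mu_0/2\le\mu\le2\mu_0,\qquad\nu\le\mu_0,\qquad X\le rM_0/4
\end{equation}
is a trap.

\paragraph{Activity outside the two bumps.}
For $A$ in this box, the function $U=k*(A\one_{Z\cup Y})-I$ is at least $r/4$ on $O$. There are four regions to check.
\begin{itemize}
\item If $|y|<b$, then $U\ge L^6$.
\item If $b\le|y|<a$ and $y\notin Z$, then $y$ is at distance at least $r-s$ from $b+s\in Z$. So $U\ge rM-X$.
\item If $y=-a-\xi$ with $r<\xi\le R+r$, its distance to $Z$ is at least $\min(d+r,6a-2R)=d+r$. So $U\ge M(k(d)+r/2)-I_*=M_0r/2-o(L)$.
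\item If $y=-a-\xi$ with $R+r<\xi\le4a$, its distance to $Y$ exceeds $R$. So $U\ge L^6\mu-I_*$.
\end{itemize}
By \eqref{eq:young} with $v=-r/8$, and since $k\ge0$, the terms of $E$ that involve $O$ add up to at least $r\nu/8-6a\Sigma(-r/8)$. The second term is smaller than any power of $1/L$.

\paragraph{The two bumps.}
Let $A_Z(s)=A(b+s)$ and $A_Y(s)=A(-a-s)$ for $0\le s\le r$. Since $k$ is affine on $[d,R]$, the remaining terms of $E$ are exactly
\[
F_{1,\mu/2}(A_Z)+F_{1,M/2}(A_Y)+k(d)M\mu-I_*\mu .
\]
Changes of variable give
\begin{align*}
e(M,\mu/2)&=e_0(M+\mu/2)-\int_0^{\mu/2}H\big(s(M+\mu/2-s)\big)\,ds,\\
e(\mu,M/2)&=\int_0^\mu H\big(s(M/2+\mu-s)\big)\,ds .
\end{align*}
By \eqref{eq:H}, replacing the two arguments of $H$ by $sM_0$ and $sM_0/2$ costs $O(\mu_0^{2-\eta})$. Also $k(d)M\mu=k(d)M_0\mu+O(L^{-7})$. Consequently
\[
e(M,\mu/2)+e(\mu,M/2)+k(d)M\mu-I_*\mu=e_0(M_0)+\Psi(\mu)-e_1\nu+O(L^{-7}),
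\]
where
\[
\Psi(\mu)=\frac12\int_0^\mu\big[H(M_0s/2)-H(M_0\mu_0/2)\big]\,ds .
\]
We have $\Psi'(\mu_0)=0$ and, by \eqref{eq:H}, $\Psi''\ge cL^2$ on $[\mu_0/2,2\mu_0]$. With $E_*=e_0(M_0)+\Psi(\mu_0)$, Lemma \ref{le:wall} now yields
\begin{equation}\label{eq:low1}
E(A)\ge E_*+cL^2(\mu-\mu_0)^2+cL\nu-O(L^{-7}).
\end{equation}
On the face $X=rM_0/4$ we may add $cL^{-3}$ to the right side, because there
\[
F_{1,\mu/2}(A_Z)\ge e_0(M)+\mu X/2\ge e(M,\mu/2)+cL^{-3}.
\]
Thus $E\ge E_*+cL^{-6}$ on every face of \eqref{eq:box1}.

Now take $\mu=\mu_0$, $\nu=0$, and the profiles of Lemma \ref{le:wall} with $\tau=L^{-8}$. Their lengths are $O(L^\eta)$, so this activity lies in the box and has $E\le E_*+O(L^{-7})$. This proves the claim. Theorem \ref{th:all} follows from (P1) and Lemma \ref{le:stable}, since the mass outside $Z$ is at most $3\mu_0$.\qed

\subsection*{Positive type, case where $S$ is not convex}

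We start from the Heaviside model of Amari \cite{Am}, in which $G=0$ on $[0,1]$ and $G=+\infty$ elsewhere.

\begin{lemma}\label{le:arcs}
For every $\delta>0$ there are a centered $J_1$, a continuous centered $I_1$, and a union $\Omega$ of three arcs with the following properties. The vector $z(\one_\Omega)$ is nonzero and has argument within $\delta$ of $\pi$. The function $\one_\Omega$ is a strict local minimizer in $L^1$ of
\[
E_1(B)=-\tfrac12\ip B{J_1*B}-\ip{I_1}B
\]
among functions $0\le B\le1$ of the same mass.
\end{lemma}

For $0\le B\le1$, the distance $\|B-\one_\Omega\|_1=\ip{1-2\,\one_\Omega}{B-\one_\Omega}$ is affine in $B$. Bounding this affine function by a small number thus defines a trap at fixed mass. We add inequalities that confine $z(B)$ to a small square around $z(\one_\Omega)$, and remove the mass constraint by (P1).

Let $\omega_N$ be the multiple of $(1+\cos x)^N$ with integral one. It is centered, and its Fourier coefficients are nonnegative and tend to $1$. A convolution of centered functions is centered, as one sees by writing each as a constant plus a superposition of indicators of centered arcs. By (P2), after replacing $J_1$ by some $J_1*\omega_N$, we may assume that $J_1$ is a trigonometric polynomial.

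\paragraph{A double well.}
Since $S$ is not convex and is bounded below, there are points $p<q$, neither of them a corner, such that $S'(p)$ and $S'(q)$ are smaller than $\sigma=\sup_{[p,q]}S'$. Take $1/\kappa$ slightly smaller than $\sigma$. The function
\[
f(v)=\frac{(v-h)^2}{2\kappa}-\Sigma(v)
\]
is not convex on $[p,q]$, so for a suitable $h$ it has at least two minimizers there. On fixed intervals adjacent to $p$ and to $q$, $f'$ is increasing at a rate bounded below independently of $\kappa$. On the other hand, it decreases by at most $(\sigma-1/\kappa)(q-p)$ on any subinterval. For $1/\kappa$ close to $\sigma$, either of the inequalities $f'(p)\ge0$ and $f'(q)\le0$ would therefore make $f$ strictly monotone. Hence
\begin{equation}\label{eq:range}
p<\kappa S(p)+h\le\kappa S(q)+h<q .
\end{equation}
Extend $S|_{[p,q]}$ by constants to a function $\bar S$ on $\R$, and define $\bar G$ and $\bar f$ accordingly. By \eqref{eq:range}, the minimizers of $f$ are global minimizers of $\bar f$. By \eqref{eq:young}, the function
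\[
W(u)=\bar G(u)-\frac\kappa2u^2-hu-\min\bar f=\min_v\Big[\bar G(u)-uv+\frac{(v-h)^2}{2\kappa}\Big]-\min\bar f
\]
is nonnegative, and it vanishes at $u=S(v)=(v-h)/\kappa$ for each such minimizer $v$. Let $u_-<u_+$ be its extreme zeros and $\Delta=u_+-u_-$.

\paragraph{The model.}
Take the nonlinearity $\bar S$ and
\[
J=\kappa\omega_N+\eps J_1,\qquad I=h+\eps\Big(\Delta I_1-u_-\int J_1\Big).
\]
Both are centered, and $J$ is of positive type for small $\eps$ and large $N$. Write $A=u_-+\Delta B$. Up to a constant,
\[
E(A)=\int W(A)+\frac\kappa2\big(\|A\|_2^2-\ip A{\omega_N*A}\big)+\eps\Delta^2E_1(B).
\]
The first two terms are nonnegative. Let $\eps\to0$, with $N=N(\eps)\to\infty$ so fast that their sum is $o(\eps)$ at $B=\one_\Omega$. If $E/\eps$ stays bounded above, then $A$ is uniformly bounded and $\int W(A)\to0$, so weak limits satisfy $0\le B\le1$. Lemma \ref{le:persist} applies to $E/(\eps\Delta^2)$, and Lemma \ref{le:stable} gives a stable state $V$ for $\bar S$ with $z(A)=\Delta z(B)$ as required.

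We may take the approximation errors in Lemma \ref{le:stable} smaller than $\eps$. Then $V=\kappa\omega_N*\bar S(V)+h+O(\eps)$, and \eqref{eq:range} gives $p<V<q$. The equations with $S$ and with $\bar S$ coincide near $V$, which finishes this case.

\subsection*{Positive type, case where $S$ is convex with bounded slope}

First let $S(v)=v_+$, so that $G(u)=u^2/2$ for $u\ge0$. The proof of Theorem \ref{th:all} and (P2) provide a trap $\B$ whose elements have population vectors with argument near $\pi$, for a centered trigonometric polynomial $J$ and a centered $I$. Fix a small $\eps>0$. The connectivity $(1-\eps)\omega_N+\eps J$ is of positive type for large $N$. With the input $\eps I$ its energy is
\[
\eps E(A)+\frac{1-\eps}2\big(\|A\|_2^2-\ip A{\omega_N*A}\big).
\]
The last term is nonnegative and tends to zero for each $A\in L^2$. By Lemma \ref{le:persist}, $\B$ is a trap for this model when $N$ is large. We fix such an $N$.

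Now let $S$ be convex with $\sigma=\sup S'<\infty$, and put $S_n(v)=S(nv)/(n\sigma)$. For every $\eta\in(0,1)$ its primitive satisfies
\[
\tfrac12(1-\eta)v_+^2-C_\eta n^{-2}\le\Sigma_n(v)\le\tfrac12(v+C/n)_+^2+Cn^{-2}.
\]
Hence, for $u\ge0$,
\[
\frac{u^2}2-\frac{Cu}n-\frac C{n^2}\le G_n(u)\le\frac{u^2}{2(1-\eta)}+\frac{C_\eta}{n^2}.
\]
Lemmas \ref{le:persist} and \ref{le:stable} give the required stable state for $S_n$ when $n$ is large. The substitution $V\mapsto nV$ turns the model $(S_n,J,I)$ into $(S,J/\sigma,nI)$, which finishes this case.

\subsection*{Positive type, case where $S$ is convex with unbounded slope}

Here the convexity of $S'$ may fail only slightly and only on a short interval. We place two satellites at that level of potential. Their competition breaks the symmetry, and the winner holds a tall narrow bump near $x=\pi$.

\paragraph{A bistable pair.}
Put $D_h(w)=S(h+w)-S(h-w)$. Suppose that $D_h(w)/w$ were nondecreasing in $w>0$ for every $h$. The same would hold for the mollifications of $S$, whose third derivatives would be nonnegative by Taylor's formula. Then $S$ would be $C^1$ with convex derivative, which is excluded. So there are $h$, $\beta>0$ and $0<w_1<w_2$ with $D_h(w_1)/w_1>1/\beta>D_h(w_2)/w_2$. The function
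\[
\psi(w)=\frac{w^2}{2\beta}-\Sigma(h+w)-\Sigma(h-w)
\]
has $\psi'(w_1)<0<\psi'(w_2)$. Let $w_*$ minimize it on $[w_1,w_2]$. Then
\[
w_*=\beta D_h(w_*),\qquad\gamma:=\min\big(\psi(w_1),\psi(w_2)\big)-\psi(w_*)>0 .
\]

\paragraph{The model.}
We choose, in this order, $K$ large, $a$ small, $\rho$ small and $n$ large. The symbol $o(\cdot)$ refers to $n\to\infty$. Put $b=\beta/\sin^2a$ and $r=\rho/n$, and use Lemma \ref{le:wall} with $\lambda=n^2$.

Since $S'\to\infty$, we have $H(p)=o(\sqrt p)$ at infinity. The concave increasing functions $s\mapsto g(n^2s)$ are thus $o(n)$ on $[\frac12,4]$. By \eqref{eq:g}, $e_0'$ has supremum norm and total variation $o(n)$ on $[1,2]$. Among disjoint subintervals of length $2Kb/n$, one therefore carries a variation $o(1)$. So there are $M_0\in[1,2]$ and $e_1=o(n)$, depending on $n$, such that
\begin{equation}\label{eq:flat}
e_0(M_0-s)=e_0(M_0)-e_1s+o(1/n)\qquad\text{for }0\le s\le2Kb/n .
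\end{equation}
In the coordinate $y=\pi-x$ on $\T$, define
\[
J(y)=n\cos y-k(y),\qquad k(y)=n^2\min(|y|,r),\qquad I=nM_0(1-\cos y)+I_2,
\]
\[
I_2=\begin{cases}-n,&|y|<r,\\0,&r\le|y|<a,\\h+n\rho M_0-e_1-\theta(y),&|y|\ge a,\end{cases}
\qquad\theta(y)=nM_0\big(\cos(a+b/n)-\cos y\big)_+ .
\]
The kernel $J$ is the sum of a cosine, a tent function and a constant, so it is centered and of positive type. The input is nondecreasing in $|y|$, hence centered in $x$. At fixed mass $M_0$, and up to a constant,
\[
E(A)=\int G(A)+\tfrac12\ip A{k*A}-\ip{I_2}A-\frac n2(p^2+q^2),
\]
where $p=\int(1-\cos y)A$ and $q=\int A\sin y$.

Let $Z=[r,2r]$ and $Y=\{a\le|y|\le2a\}$, and let $O$ be the rest of the circle. As before, $M,\mu,\nu$ are the masses on $Z,Y,O$. Put $X=\int_Z(y-r)A$ and $w=-n\sin a\int_YA\sin y$. We claim that
\begin{equation}\label{eq:box2}
w_1\le w\le w_2,\qquad\mu\le Kb/n,\qquad\nu\le n^{-3/2},\qquad X\le rM_0/4
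\end{equation}
is a trap at mass $M_0$.

\paragraph{Eliminating the main bump.}
For small $\rho$ we have $I_2\le0$ on $O$. Moreover $k*(A\one_Z)\ge n^2(rM-X)$ on $O\cap\{|y|\ge r\}$, so $k*(A\one_Z)-I_2\ge n\rho/2$ on all of $O$. By \eqref{eq:young}, $O$ contributes at least $n\rho\nu/4-o(1/n)$ to the first three terms of $E$.

The set $Z$ alone contributes at least $e_0(M)$ to these terms. The interaction between $Z$ and $Y$ contributes $n\rho M\mu=n\rho M_0\mu-n\rho\mu^2+o(1/n)$. With $p_Y=\int_Y(1-\cos y)A$, we also have
\[
p=p_Y+o(1/n),\qquad q=-\frac w{n\sin a}+rM_0+X+o(1/n).
\]
Define two functionals of $A|_Y$ by
\begin{align*}
\Y_0&=\int_Y\big[G(A)-(h-\theta)A\big]-\frac{bw^2}{2\beta n},\\
\Y&=\Y_0-\frac n2p_Y^2+\tfrac12\ip{A\one_Y}{k*(A\one_Y)}-n\rho\mu^2+\frac{wrM_0}{\sin a}.
\end{align*}
We add the contributions and use \eqref{eq:flat}. The terms $(n\rho M_0-e_1)\mu$ cancel, and $\frac n2(rM_0+X)^2\le4\rho^2/n$. This gives
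\[
E(A)\ge e_0(M_0)+\Y+w_1X+n\rho\nu/5-5\rho^2/n .
\]
Conversely, take any $A|_Y$ satisfying the first two conditions in \eqref{eq:box2}. Complete it by zero on $O$ and, on $Z$, by the profile of Lemma \ref{le:wall} with mass $M_0-\mu$, $\phi=0$ and $\tau=1$. Its length is $o(1/n)$, so the result lies in the box and has $E\le e_0(M_0)+\Y+o(1/n)$. Every minimizer of $E$ in the box therefore satisfies
\begin{equation}\label{eq:min2}
(\Y-\inf\Y)+w_1X+n\rho\nu/5\le6\rho^2/n ,
\end{equation}
where the infimum is over all such $A|_Y$. For small $\rho$, the conditions on $X$ and $\nu$ in \eqref{eq:box2} are then strict.

Since $p_Y\le2a^2\mu$, we have $\frac nb|\Y-\Y_0|\le2K^2a^4b+C_{K,a}\,\rho$, and $a^4b\to0$ as $a\to0$. For small $a$ and then small $\rho$, \eqref{eq:min2} thus implies
\begin{equation}\label{eq:min3}
\frac nb\Y_0\le\frac nb\inf\Y_0+\frac\gamma3 .
\end{equation}

\paragraph{The satellites.}
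On $Y$, the function $\theta$ vanishes on the two plateaus $a\le|y|\le a+b/n$. Take $A=S(h+w_*)$ on the negative plateau, $A=S(h-w_*)$ on the positive one, and zero elsewhere on $Y$. Then $w=w_*+o(1)$, and this choice is admissible for large $K$. It gives
\[
\frac nb\inf\Y_0\le\psi(w_*)+o(1).
\]
For lower bounds, apply \eqref{eq:young} with $v=h+j-\theta-w\sin y/\sin a$, where $j$ is $0$ or $1$:
\[
\Y_0\ge j\mu+\frac{bw^2}{2\beta n}-\int_Y\Sigma(v).
\]
The plateaus contribute $\frac bn[\Sigma(h+j+w)+\Sigma(h+j-w)+o(1)]$ to the integral. On the rest of $Y$ we have $\theta\ge n(|y|-a-b/n)\sin a$ and $|\sin y|\le2\sin a$. That part contributes at most
\[
\frac2{n\sin a}\int_{-\infty}^{h+1+2w_2}\Sigma=\frac bn\,O(a).
\]
For small $a$ the two values of $j$ give
\[
\frac nb\Y_0\ge\psi(w)-\frac\gamma3,\qquad\frac nb\Y_0\ge\frac{n\mu}b-2\Sigma(h+1+w_2)-1 .
\]
Together with \eqref{eq:min3}, the first inequality excludes $w=w_1$ and $w=w_2$. The second excludes $\mu=Kb/n$ provided $K>\psi(w_*)+\gamma+2\Sigma(h+1+w_2)+1$.

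So \eqref{eq:box2} is a trap. Its elements have all but $O(1/n)$ of their mass within $2r$ of $x=\pi$. By (P1) and Lemma \ref{le:stable}, this completes the proof of Theorem \ref{th:main}.\qed

\section*{Discussion}

Saturation is sufficient for illusions, since a bounded firing rate function is never convex. For non-convex $S$, including the logistic function of \cite{VF}, our construction even allows an arbitrarily small contrast $\max I-\min I$, with a connectivity that depends on it. Saturation is not necessary, however. The threshold-linear function and the softplus also fall under Theorem \ref{th:main}(b). Among the power laws $v_+^p$, $p\ge1$, which are used to model noisy cortical neurons \cite{MT}, the boundary is $p=2$.

The shape of the input matters too. For $S\in C^1$ and $I=I_0+\eps\cos x$ with $\eps>0$, Proposition \ref{pr:sym} shows that $z(A)$ is real and nonnegative whenever \eqref{eq:stab} holds, for every even $C^1$ connectivity. A wrong population vector thus needs higher harmonics in the input.

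Our connectivities are negative near $\pi$ because of (P1). Adding a tent function of fixed height and small width preserves the traps by (P2). One can therefore also impose the center-surround signs $J(0)>0>J(\pi)$.

Carandini and Ringach \cite{CR} found spurious peaks in a Ring Model with narrow inhibition. That mechanism uses a connectivity that rises again at large angles, which we exclude. Asymmetric local minimizers of interaction energies are likewise known for non-monotone potentials \cite{CS}. For monotone kernels the results we know of point toward symmetry. They concern global minimizers on the circle \cite{BT,Ha}, stationary states of aggregation-diffusion equations in $\R^d$ \cite{CHVY}, and solutions of nonlocal equations that are assumed to dominate one of their reflections \cite{Ja}. Pacella and Weth \cite{PW} introduced convexity of the derivative as a sufficient condition for symmetry of elliptic solutions of low Morse index. Theorem \ref{th:main}(a) carries their idea over to \eqref{eq:ring}. Theorem \ref{th:main}(b) shows that here the condition is also necessary, for each individual nonlinearity.

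Our examples have limitations. Their connectivities and inputs are designed for the purpose and involve widely separated scales. We do not decide whether illusions occur for fixed shapes such as Gaussians. We prove Lyapunov stability, not exponential stability. In Theorem \ref{th:main}(b) the activity is concentrated near 90 degrees when $S$ is convex, whereas for non-convex $S$ our state keeps a substantial peak at the stimulus. Finally, we do not know whether the bound of 60 degrees in Theorem \ref{th:all} can be lowered.

\section*{Conclusion}

The Ring Model can sustain illusions close to 90 degrees, as Veltz and Faugeras expected, although the symmetric state they proposed is unstable. For connectivities of positive type, a firing rate function excludes illusions for all connectivities and inputs if and only if its derivative is convex. For general centered connectivities, no firing rate function excludes them.

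\section*{Supporting information}

\subsection*{From a trap to a stable state}

\begin{proof}[Proof of Lemma \ref{le:stable}]
Replace $J$ by $J*\omega_N+N^{-1}\cos x$, and $I$ likewise. These functions are strictly centered, and $\B$ remains a trap for large $N$ by (P2). Both properties, and positive type if present, survive when we add small positive multiples of $\cos kx$, $0\le k\le N$, to $J$ and to $I$.

The minimum of $E$ on $\B$ is a concave function of these $2N+2$ coefficients. Choose them at a point where it is differentiable, and call the resulting functions $\tilde J,\tilde I$. Then all minimizers have the same values of $\int A\cos kx$ and of $|\int Ae^{ikx}|^2$ for $k\le N$. So $V=\tilde J*A+\tilde I$ takes only finitely many values as $A$ ranges over the minimizers.

Let $A$ be a minimizer and $B=S(V)$. For small $s>0$ the function $A+s(B-A)$ lies in $\B$. Convexity of $G$ gives
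\[
0\le s\int\big[G(B)-G(A)-V(B-A)\big]+O(s^2).
\]
Thus $\int[G(A)-VA+\Sigma(V)]\le0$, and $A=S(V)$ by \eqref{eq:young}. The minimizers are therefore stationary and finite in number.

Let $A_*=S(V_*)$ be one of them, and put
\[
\mathcal N(A)=\|\tilde J*(A-A_*)\|_\infty+\sum_j|\ip{\phi_j}{A-A_*}| .
\]
This function is weakly continuous. For small $\eps$, the nonnegative $A$ with $\mathcal N(A)\le\eps$ lie in $\B$ and include no other minimizer. By compactness, the infimum of $E$ on $\{\mathcal N=\eps\}$ exceeds $E(A_*)$. Since the energy does not increase, a solution starting close enough to $V_*$ satisfies $\mathcal N(S(V(t)))<\eps$ as long as it exists. Now $\dot V=-(V-V_*)+\tilde J*(S(V)-A_*)$ gives
\[
\|V(t)-V_*\|_\infty\le\max\big(\|V(0)-V_*\|_\infty,\eps\big).
\]
The solution is global and $V_*$ is stable.
\end{proof}

\subsection*{The energy of one bump}

\begin{proof}[Proof of Lemma \ref{le:wall}]
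We use the mass coordinate, as in the hydrostatics of a self-gravitating slab. Let $s(x)=\int_0^xA$ and $P(s)=(\lambda s+\phi)(M-s)$. By Fubini's theorem,
\[
F_{\lambda,\phi}(A)=\int_0^\infty\big[G(A)+P(s(x))\big]\,dx .
\]
Where $P=0$ we have $A=0$ almost everywhere, and $G(0)=0$. Elsewhere \eqref{eq:young} gives $G(A)+P\ge AH(P)$. Integrating with $ds=A\,dx$ proves the lower bound.

For the upper bound, solve $s'=S(H(P(s)+\tau))$ from $s=0$ to $s=M$ and take $A=s'$. Its support has length $\int_0^MH'(P+\tau)\,ds$. Equality in \eqref{eq:young} gives $F_{\lambda,\phi}(A)\le\int_0^MH(P+\tau)\,ds$. Now $P(s)\ge\sigma\min(s,M-s)$, and both $H'(p+\tau)$ and $H(p+\tau)-H(p)$ are nonincreasing in $p$. The length and the excess energy are therefore at most
\[
\frac2\sigma\int_0^{\sigma M/2}H'(p+\tau)\,dp\le\ell
\qquad\text{and}\qquad
\frac2\sigma\int_0^{\sigma M/2}\big[H(p+\tau)-H(p)\big]\,dp\le\tau\ell .\qedhere
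\]
\end{proof}

\subsection*{Three arcs in the Heaviside model}

\begin{proof}[Proof of Lemma \ref{le:arcs}]
Work on a circle of large length $2T$, and let
\[
\Omega=[-11,1]\cup[T-34,T-28]\cup[T-8,T-1].
\]
This set has mass $12$ near $0$ and mass $13$ near $T$, so the argument of its population vector tends to $\pi$ as $T\to\infty$. With $\chi_s=\one_{|x|<s}$, take
\[
J_1=\chi_{33-\eps^4}+\eps\chi_{10}+\eps^2(\chi_{T-4}-1)+\eps^3\chi_{21}+C\chi_1 .
\]
Order the endpoints $x_1,\dots,x_6$ of $\Omega$ by increasing $|x|$. The convolutions of the five kernels with $\one_\Omega$ take the following values there.
\[
\begin{array}{c|cccccc}
x_i&1&-11&T-34&T-28&T-8&T-1\\\hline
\chi_{33-\eps^4}&12&12&13-\eps^4&13&13&13-\eps^4\\
\chi_{10}&10&10&6&6&7&7\\
\chi_{T-4}-1&-2&-1&0&0&-7&-6\\
\chi_{21}&12&12&6&7&8&7\\
\chi_1&1&1&1&1&1&1
\end{array}
\]
For small $\eps>0$, the function $U=J_1*\one_\Omega$ thus satisfies $U(x_1)<\dots<U(x_6)$. The kernel $J_1$ is constant near every difference $x_i-x_j$, so $U$ is affine near every $x_i$.

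Given $K>0$, we can therefore choose a continuous piecewise affine centered $I_1$ with $I_1(x_i)=-U(x_i)$, constant near $x_3$ and $x_5$, and with slope of modulus $K$ near the other four endpoints. We let it depend on $C$ only through an additive constant. Put $V=U+I_1$. Let $s_i=1$ at the left endpoints $x_2,x_3,x_5$ and $s_i=-1$ at the others, and define
\[
Q(\eta)=\sum_is_iV'(x_i)\eta_i^2-\sum_{i,j}J_1(x_i-x_j)\eta_i\eta_j,\qquad\eta\in\R^6 .
\]
This form does not depend on $C$. The input contributes $K(\eta_1^2+\eta_2^2+\eta_4^2+\eta_6^2)$ to it. On the hyperplane $\sum\eta_i=0$, that contribution vanishes only on multiples of $(0,0,1,0,-1,0)$. At this vector,
\[
Q=U'(x_3)+U'(x_5)-2\big(J_1(0)-J_1(26)\big)=1+O(\eps),
\]
because the first kernel contributes $1$, $0$ and $0$ to the three terms. So for small $\eps$ and then large $K$, the form $Q$ is positive definite on the hyperplane.

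Next, $\chi_1*\one_\Omega-1$ equals $\min(1,\operatorname{dist}(x,\partial\Omega))$ in $\Omega$ and the opposite of this outside. For large $C$, the function $V$ is therefore positive inside $\Omega$ and negative outside, and $s_iV'(x_i)>0$.

Suppose that $\one_\Omega$ is not a strict local minimizer. Then there are admissible $B_n=\one_\Omega+f_n$ with $0<\delta_n=\|f_n\|_1\to0$ and $E_1(B_n)\le E_1(\one_\Omega)$. This inequality reads
\begin{equation}\label{eq:heav}
\int|V||f_n|\le\tfrac12\ip{f_n}{J_1*f_n}.
\end{equation}
The right side is $O(\delta_n^2)$. Along a subsequence, the positive and negative parts of $f_n/\delta_n$ therefore converge to measures carried by the $x_i$, with weights $p_i$ and $q_i$. They satisfy $\sum(p_i+q_i)=1$ and $\sum(p_i-q_i)=0$.

Each of the two parts lies on one side of $x_i$, and $|f_n|\le1$. So the left side of \eqref{eq:heav} is at least $\frac12\delta_n^2\big(\sum|V'(x_i)|(p_i^2+q_i^2)-o(1)\big)$. Dividing by $\delta_n^2$ and passing to the limit gives
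\[
Q(p-q)+2\sum_i|V'(x_i)|\,p_iq_i\le0 .
\]
This forces $p=q=0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BY} Ben-Yishai R, Bar-Or RL, Sompolinsky H (1995) Theory of orientation tuning in visual cortex. Proc Natl Acad Sci USA 92: 3844--3848.

\bibitem{HS} Hansel D, Sompolinsky H (1998) Modeling feature selectivity in local cortical circuits. In: Methods in Neuronal Modeling, 2nd ed. MIT Press, 499--567.

\bibitem{VF} Veltz R, Faugeras O (2010) Illusions in the Ring Model of visual orientation selectivity. arXiv:1007.2493.

\bibitem{VF0} Veltz R, Faugeras O (2009) Local/global analysis of the stationary solutions of some neural field equations. arXiv:0910.2247.

\bibitem{BT} Baernstein A, Taylor BA (1976) Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. Duke Math J 43: 245--268.

\bibitem{Ho} Hopfield JJ (1984) Neurons with graded response have collective computational properties like those of two-state neurons. Proc Natl Acad Sci USA 81: 3088--3092.

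\bibitem{KS} Kohn RV, Sternberg P (1989) Local minimisers and singular perturbations. Proc Roy Soc Edinburgh A 111: 69--84.

\bibitem{PW} Pacella F, Weth T (2007) Symmetry of solutions to semilinear elliptic equations via Morse index. Proc Amer Math Soc 135: 1753--1762.

\bibitem{He} Henry D (1981) Geometric Theory of Semilinear Parabolic Equations. Lecture Notes in Mathematics 840. Springer.

\bibitem{Am} Amari S (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. Biol Cybern 27: 77--87.

\bibitem{MT} Miller KD, Troyer TW (2002) Neural noise can explain expansive, power-law nonlinearities in neural response functions. J Neurophysiol 87: 653--659.

\bibitem{CR} Carandini M, Ringach DL (1997) Predictions of a recurrent model of orientation selectivity. Vision Research 37: 3061--3071.

\bibitem{CS} Carrillo JA, Shu R (2021) From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials. arXiv:2107.05079.

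\bibitem{Ha} Haskovec J (2026) Gradient flow structure of the spontaneous aggregation model. arXiv:2608.19005.

\bibitem{CHVY} Carrillo JA, Hittmeir S, Volzone B, Yao Y (2019) Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. Invent Math 218: 889--977.

\bibitem{Ja} Jarohs S (2015) Symmetry of solutions to nonlocal nonlinear boundary value problems in radial sets. arXiv:1512.02868.

\end{thebibliography}

\end{document}
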